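# CONCAVE RELAXATIONS FOR COLORED LINEAR MATROIDS AND LOG-DETERMINANTS

Claude

*Autonomous unpublished manuscript*

Suppose that the elements of a matroid have weights and colors, and that we seek a heaviest independent set using at most $K$ colors. Nemhauser, Wolsey and Fisher proved that the greedy heuristic attains the fraction $1-(1-1/K)^K$ of the value of a linear programming relaxation, provided that no circuit contains two elements of one color. Without this proviso their relaxation can be too large by a factor approaching $K$, even for forests. We ask whether another relaxation can take its place.

We give one for every matroid presented by a matrix over the rationals or a fixed finite field. Its constraints are indexed by subspaces. It coincides with the old relaxation under the proviso and satisfies the same bound for all colorings. At every fractional point it is within a factor $\mathrm e/(\mathrm e-1)$ of the expected value of independent rounding. It can be solved to relative accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

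A parallel construction gives a concave relaxation with the same factor for $\log\det(I+\sum_{j\in S}A_j)$, where the $A_j$ are positive semidefinite matrices of any rank and norm. It can be solved to the same accuracy with polynomially many matrix operations in real arithmetic. Unless P = NP, neither problem has a polynomial-time upper bound with a smaller constant factor.

*Key words:* Submodular Set Functions, Matroid Optimization, Linear Programming, Duality Gap, Noncommutative Rank, Experimental Design.

## 1. Introduction

Nemhauser, Wolsey and Fisher [18] motivate their study of submodular maximization with the following problem. A matroid on a set $E$ has rank function $r$ and positive weights $c_i$, $i\in E$. The set $E$ is partitioned into color classes $Q_j$, $j\in N$, and $n=|N|$. Write $z(S)$ for the largest weight of an independent set all of whose colors lie in $S$. For an integer $K$ with $1\le K\le n$, we wish to determine

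$$Z=\max\{z(S): S\subseteq N,\ |S|\le K\}. \tag{1.1}$$

The function $z$ is submodular and nondecreasing. Put $\rho_j(S)=z(S\cup\{j\})-z(S)$ and $\alpha=(K-1)/K$.

The linear programming relaxation of [18] has the value $Z^{\rm LP}=\max_{y\in Y}L(y)$, where $Y=\{y\in[0,1]^N:\sum_j y_j\le K\}$ and

$$L(y)=\max\Big\{\sum_{i\in E}c_ix_i:\ \sum_{i\in A}x_i\le r(A)\ \ (A\subseteq E),\quad 0\le x_i\le y_j\ \ (i\in Q_j,\ j\in N)\Big\}. \tag{1.2}$$

Theorem 6.1 of [18] states that the value $Z^G$ of the greedy heuristic is at least $(1-\alpha^K)Z^{\rm LP}$. It assumes the *independence condition*: no circuit contains two elements of the same color. This is a severe restriction. For forests in a 2-connected graph it allows only one edge of each color. We ask whether, for arbitrary colorings, some other efficiently computable concave function can play the part of $L$.

To make the question precise, let $\chi_S$ be the incidence vector of $S$. Let $F(y)$ be the expected value of $z(S)$ when each $j$ is put into $S$ independently with probability $y_j$. We call a concave function $g$ a *relaxation with pointwise gap at most $\gamma$* if

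$$z(S)\le g(\chi_S)\quad(S\subseteq N),\qquad g(y)\le\gamma F(y)\quad(y\in[0,1]^N). \tag{1.3}$$

Pipage rounding [1, 5] converts a point $y$ of a matroid polytope into a random independent set of expected value at least $F(y)$. Hence (1.3) bounds the duality gap for (1.1), for any matroid constraint on the colors, and for any subproblem obtained by fixing variables.

One candidate is the function underlying the formulation of Nemhauser and Wolsey [17],

$$z^*(y)=\min_{S\subseteq N}\Big\{z(S)+\sum_{j\in N}y_j\rho_j(S)\Big\}. \tag{1.4}$$

Calinescu, Chekuri, Pál and Vondrák [4] show that its pointwise gap is at most $\mathrm e/(\mathrm e-1)$, and also that it is NP-hard to evaluate. Keeping only the sets $S$ visited by the greedy heuristic gives a good bound on the single number $Z$, but loses (1.3).

Tractable relaxations with constant gap are known for sums of simple pieces. These include location and coverage functions [1, 6], sums of weighted matroid rank functions [4], sums of M$^\natural$-concave functions [14, 22], concave coverage functions [2], and sums of functions of a bounded number of variables [7]. The independence condition makes $z$ a sum of weighted matroid rank functions. In general $z$ is not such a sum: the counterexample in [8, Section 3] arises from four colors in a two-dimensional space.

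We answer the question for matroids given by a matrix. The idea is to impose *more* inequalities than (1.4) does. A set $S$ enters (1.4) only through the spaces that it spans, and we admit all subspaces, whether or not any elements span them. The minimum becomes smaller and remains an upper bound on $z$. It also becomes computable.

In Section 2 we collect preliminaries and show that $Z^{\rm LP}/Z$ can approach $K$. In Section 3 we define the subspace relaxation. For every represented matroid, every coloring and all positive weights we obtain

$$\frac{\text{greedy value}}{\text{value of subspace relaxation}}\ \ge\ 1-\Big(\frac{K-1}{K}\Big)^K,$$

and a pointwise gap of at most $\mathrm e/(\mathrm e-1)$. Under the independence condition the new relaxation equals $L$.

In Section 4 we solve the relaxation to relative accuracy $\varepsilon$, over the rationals or a fixed finite field, in deterministic time polynomial in the input size and $1/\varepsilon$. The tool is the noncommutative rank algorithm of Ivanyos, Qiao and Subrahmanyam [15]. Inequalities indexed by subspaces are familiar from the Brascamp–Lieb polytope [3] and from fractional matroid matching [23]. Their connection with noncommutative rank is developed in [11, 12, 20], and our reduction adapts the one in [12]. We have not found these ideas used to relax submodular maximization.

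In Section 5 we prove that the value of the subspace relaxation is the smallest value of $Z^{\rm LP}$ obtainable by changing bases inside the color classes. We also show that, in general, no single choice of bases serves all subproblems.

In Section 6 we turn to $z(S)=\log\det(I+\sum_{j\in S}A_j)$ with positive semidefinite $A_j$. The customary relaxation is $\log\det(I+\sum_jy_jA_j)$, as in [16]. Its pointwise gap is at most 2 when the $A_j$ have rank one and norm at most one [13], but it is unbounded in general. Sagnol [21] analyzes the rounding of similar relaxations for other spectral criteria. Nikolov and Singh [19] use a max–min relaxation for determinants, which concerns vectors and gives additive bounds on the logarithm. With no assumption on rank or norm, we obtain a concave relaxation for which

$$\frac{\text{optimal value}}{\text{value of relaxation}}\ \ge\ \frac{\mathrm e-1}{\mathrm e},$$

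and we solve it approximately by a simple matrix iteration.

These results concern upper bounds. They do not improve the approximation ratio $1-1/\mathrm e$, which is optimal for both problems unless P = NP [10].

## 2. Colored linear matroids

In Sections 2–5 the matroid is represented by vectors $v_i\in\mathbb F^m$, $i\in E$, over a field $\mathbb F$. Let $c^1>\dots>c^s>0$ be a list containing all the weights, and put $c^{s+1}=0$. For each *level* $h=1,\dots,s$ define

$$d_h=c^h-c^{h+1},\qquad Q_j^h=\{i\in Q_j:c_i\ge c^h\},\qquad V_j^h=\operatorname{span}\{v_i:i\in Q_j^h\}.$$

Thus $V_j^1\subseteq\dots\subseteq V_j^s$. Write $V_S^h=\sum_{j\in S}V_j^h$. The greedy algorithm for matroids gives

$$z(S)=\sum_{h}d_h\dim V_S^h. \tag{2.1}$$

**Proposition 2.1.** *For $y\in[0,1]^N$,*

$$L(y)=\sum_hd_h\min_U\Big\{\dim U+\sum_jy_j\,\big|\{i\in Q_j^h:v_i\notin U\}\big|\Big\}, \tag{2.2}$$

*where $U$ ranges over the subspaces of $\mathbb F^m$.*

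**Proof.** By Edmonds [9], the feasible vectors of (1.2) form a polymatroid with rank function

$$r_y(B)=\min_{A\subseteq B}\Big\{r(A)+\sum_jy_j|Q_j\cap(B-A)|\Big\},$$

and the greedy algorithm for polymatroids gives $L(y)=\sum_hd_h\,r_y(\bigcup_jQ_j^h)$. To pass from a set $A$ to a subspace, take its span. To pass from a subspace $U$ to a set, take the elements of $B$ whose vectors lie in $U$. Neither step increases the expression being minimized. ∎

**Proposition 2.2.** *If every color class is independent, then $Z^{\rm LP}\le KZ$. The factor $K$ cannot be reduced, even for graphic matroids with unit weights in which no circuit has more than two elements of one color.*

**Proof.** An independent class $Q_j$ contributes at most $y_jz(\{j\})\le y_jZ$ to (1.2). This gives the upper bound.

Now take the complete bipartite graph with vertices $w_1,\dots,w_d$ on one side and $u_1,\dots,u_n$ on the other, where $n=Kd$. Give color $j$ to the edges at $u_j$. Then $z(S)=d+|S|-1$ for $S\ne\emptyset$, so $Z=d+K-1$. Set every $x_i$ and every $y_j$ equal to $1/d$. This is feasible, because $x$ is the average of the $d$ stars centered at $w_1,\dots,w_d$. Hence $Z^{\rm LP}\ge Kd$, and we let $d\to\infty$. ∎

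We shall use the following lemma twice. It is the Poisson argument of [4], stated for multisets. We write $\chi_j$ for $\chi_{\{j\}}$.

**Lemma 2.1.** *Let $u:\mathbb Z_+^N\to\mathbb R$ satisfy $u(0)=0$, and let each increment $u(k+\chi_j)-u(k)$ be nonnegative and nonincreasing in $k$. Suppose that $y\in[0,1]^N$ and*

$$b\le u(k)+\sum_jy_j[u(k+\chi_j)-u(k)]\qquad\text{for all }k\in\mathbb Z_+^N.$$

*If $S$ contains each $j$ independently with probability $y_j$, then $\mathbb E\,u(\chi_S)\ge(1-1/\mathrm e)\,b$.*

**Proof.** Let $\xi_j(t)$, $j\in N$, be independent Poisson processes with rates $y_j$, and put $\psi(t)=\mathbb E\,u(\xi(t))$. The increments of $u$ are bounded, so

$$\psi'(t)=\sum_jy_j\,\mathbb E[u(\xi(t)+\chi_j)-u(\xi(t))]\ge b-\psi(t).$$

As $\psi(0)=0$, we get $\psi(1)\ge(1-1/\mathrm e)b$.

If $k_j=0$ and $a\in\mathbb Z_+$, then $u(k+a\chi_j)\le u(k)+a[u(k+\chi_j)-u(k)]$, with equality for $a\in\{0,1\}$. So the expectation of $u$ does not decrease when $\xi_j(1)$ is replaced by an independent 0–1 variable with the same mean $y_j$. Make this replacement for each $j$ in turn. ∎

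## 3. The subspace relaxation

For subspaces $V$ and $U$ of $\mathbb F^m$ put

$$\rho(V\mid U)=\dim(V+U)-\dim U=\dim V-\dim(V\cap U).$$

**Definition 3.1.** The *subspace relaxation* is $Z^{\rm SR}=\max_{y\in Y}g(y)$, where $g=\sum_hd_hg_h$ and

$$g_h(y)=\min_U\Big\{\dim U+\sum_jy_j\,\rho(V_j^h\mid U)\Big\}. \tag{3.1}$$

The minimum is over all subspaces $U$ of $\mathbb F^m$.

The coefficients in (3.1) are integers between $0$ and $m$, so only finitely many distinct affine functions occur. Thus $g$ is concave and piecewise linear, and $Z^{\rm SR}$ is the value of a linear program. Where (2.2) counts the vectors of a color that lie outside $U$, (3.1) takes their rank modulo $U$.

**Proposition 3.1.** *For $y\in[0,1]^N$ and $S\subseteq N$:*

(a) $g(y)\le z(S)+\sum_jy_j\rho_j(S)$*, and hence $g\le z^*$;*

(b) $g(\chi_S)=z(S)$*;*

(c) $g(y)\le L(y)$*, with equality if the independence condition holds.*

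**Proof.** (a) Take $U=V_S^h$ at level $h$ and use (2.1).

(b) For every $U$ we have

$$\dim V_S^h\le\dim(U+V_S^h)\le\dim U+\sum_{j\in S}\rho(V_j^h\mid U).$$

So $g(\chi_S)\ge z(S)$. Part (a) gives the reverse inequality.

(c) The vectors of $Q_j^h$ outside $U$ span $(V_j^h+U)/U$. Hence $g\le L$ by Proposition 2.1.

Now assume the independence condition. Two distinct elements lie in the same connected component of a matroid exactly when they lie on a common circuit. So each component contains at most one element of each color. Write $\mathbb F^m=X_1\oplus\dots\oplus X_p$, where the summands are the spans of the components together with a complement of their sum.

For a subspace $W$, let $W^{(a)}$ be the projection to $X_a$ of $W\cap(X_1\oplus\dots\oplus X_a)$. Then $\dim W=\sum_a\dim W^{(a)}$. Given $U$, put $U'=\bigoplus_aU^{(a)}$, so that $\dim U'=\dim U$. We have

$$(V_j^h\cap U)^{(a)}\subseteq (V_j^h)^{(a)}\cap U^{(a)}.$$

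The space $(V_j^h)^{(a)}$ is zero or is spanned by the one nonzero vector of $Q_j^h$ in $X_a$. Summing over $a$, we see that $\dim(V_j^h\cap U)$ is at most the number of nonzero vectors of $Q_j^h$ in $U'$. The nonzero vectors of $Q_j^h$ form a basis of $V_j^h$, so

$$\rho(V_j^h\mid U)\ge|\{i\in Q_j^h:v_i\notin U'\}|.$$

By (2.2), $g\ge L$. ∎

**Example.** Represent the graph of Proposition 2.2 by its signed incidence vectors. Let $U$ be spanned by the differences $w_a-w_b$. This space contains no edge. It has dimension $d-1$, and $\rho(V_j^1\mid U)=1$ for every $j$. Thus $g(y)\le d-1+\sum_jy_j$, and $Z^{\rm SR}=Z$.

The relaxation can also be strictly stronger than (1.4). Take $d=K=2$ and any $n\ge3$. Then $Z^{\rm SR}=3$, while $z^*(y)=4-2/n$ at $y=(2/n,\dots,2/n)$.

The greedy heuristic starts from $S^0=\emptyset$ and obtains $S^{t+1}$ by adding a color $j\notin S^t$ with the largest $\rho_j(S^t)$. Its value is $Z^G=z(S^K)$. An *interchange solution* is a set of $K$ colors that cannot be improved by exchanging one color. We denote the value of any such set by $Z^I$.

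**Theorem 3.1.** *For every represented matroid, every coloring and all positive weights,*

(a) $Z^G\ge(1-\alpha^K)Z^{\rm SR}$*;*

(b) $Z^I\ge\dfrac{K}{2K-1}Z^{\rm SR}$*;*

(c) $F(y)\le g(y)\le\dfrac{\mathrm e}{\mathrm e-1}F(y)$ *for all $y\in[0,1]^N$.*

**Proof.** Proposition 3.1(a) gives

$$Z^{\rm SR}\le z(S)+K\max_{j}\rho_j(S),\qquad S\subseteq N, \tag{3.2}$$

after which (a) and (b) follow by the arguments of [18].

(a) With $S=S^t$, (3.2) becomes $Z^{\rm SR}-z(S^{t+1})\le\alpha\,[Z^{\rm SR}-z(S^t)]$. Apply this for $t=0,\dots,K-1$.

(b) Let $T$ be an interchange solution. By submodularity some $a\in T$ has $\rho_a(T-\{a\})\le z(T)/K$. As no exchange improves $T$, this $a$ maximizes $\rho_j(T-\{a\})$. Then (3.2) with $S=T-\{a\}$ yields

$$Z^{\rm SR}\le z(T)+(K-1)\rho_a(T-\{a\})\le\frac{2K-1}{K}z(T).$$

(c) The first inequality follows from Proposition 3.1(b) and Jensen's inequality. For the second, apply Lemma 2.1 with $u(k)=z(\{j:k_j>0\})$ and $b=g(y)$. Its hypothesis is Proposition 3.1(a). ∎

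By Proposition 3.1(c), part (a) contains Theorem 6.1 of [18] in the case of represented matroids. The location problems constructed in Theorems 4.1 and 5.1 of [18] come from partition matroids, which are representable over every field. They show that (a) and (b) are tight.

## 4. Solving the subspace relaxation

In this section $\mathbb F$ is the field of rationals or a fixed finite field, and the weights are rational. We use the following result.

**Proposition 4.1** (Ivanyos, Qiao and Subrahmanyam [15, Theorem 1.5 and Corollary 1.7]). *Given linear maps $B_1,\dots,B_q:\mathbb F^a\to\mathbb F^b$, one can find in deterministic polynomial time a subspace $W\subseteq\mathbb F^a$ that attains*

$$\delta=\max_W\Big\{\dim W-\dim\sum_\nu B_\nu W\Big\}.$$

*Moreover, for some $t\ge1$ there are $t\times t$ matrices $T_\nu$ over $\mathbb F$ such that $\sum_\nu B_\nu\otimes T_\nu$ has rank $t(a-\delta)$.*

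The number $a-\delta$ is the *noncommutative rank*. The statement in [15] is for square matrices. The form above follows by padding with zero rows or columns.

**Lemma 4.1.** *Let $y_j=p_j/D$, $j\in N$, with integers $0\le p_j\le D$. A subspace attaining the minimum in* (3.1) *can be found in time polynomial in the input size and $D$.*

**Proof.** Fix $h$ and write $V_j=V_j^h$. Let $X$ be the direct sum of $p_j$ copies of $V_j$ for each $j$, and let $\pi_{ja}$ be the projection onto the $a$th copy of $V_j$. For $b=1,\dots,D$ define $B_{jab}:X\to(\mathbb F^m)^D$ by placing $\pi_{ja}(x)$ in position $b$ and zero in the other positions.

For subspaces $W\subseteq X$ and $U\subseteq\mathbb F^m$ put

$$U(W)=\sum_{j,a}\pi_{ja}(W),\qquad W(U)=\bigoplus_j(V_j\cap U)^{p_j}.$$

Then $\sum_{j,a,b}B_{jab}W=U(W)^D$. Also $W\subseteq W(U(W))$ and $U(W(U))\subseteq U$. These inclusions give

$$\delta=\max_W\{\dim W-D\dim U(W)\}=\max_U\Big\{\sum_jp_j\dim(V_j\cap U)-D\dim U\Big\}. \tag{4.1}$$

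They also show that if $W$ attains the first maximum, then $U(W)$ attains the second.

Subtracting the last expression in braces from $\dim X=\sum_jp_j\dim V_j$ gives $D$ times the expression minimized in (3.1). Hence

$$Dg_h(y)=\dim X-\delta, \tag{4.2}$$

and $U(W)$ is a minimizer. The matrices have at most $nmD$ columns and $mD$ rows, and there are at most $nD^2$ of them. Proposition 4.1 completes the proof. ∎

To pass from evaluation to maximization we use projected gradient ascent, with the analysis of Zinkevich [25]. We state it in a form that also serves in Section 6. Let $\bar Y=\{y\in\mathbb R_+^N:\sum_jy_j\le K\}$.

**Lemma 4.2.** *Let $\Omega$ be $Y$ or $\bar Y$, and let $M,\varepsilon>0$. Let $g$ be the infimum of a family of affine functions whose gradients lie in $[0,M]^N$. Suppose that a subroutine, given $y\in\Omega$, returns a member $\ell$ of the family with $\ell(y)\le g(y)+\varepsilon M$. Then $T=\lceil2nK^2/\varepsilon^2\rceil$ calls suffice to find $\bar y\in\Omega$ and a number $B$ with*

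$$\max_\Omega g\le B\le g(\bar y)+2\varepsilon M.$$

**Proof.** Put $y^1=0$ and $\eta=\varepsilon/(nM)$. Let $\ell_t$ be the function returned at $y^t$, and let $a^t$ be its gradient. Let $y^{t+1}$ be the point of $\Omega$ nearest to $y^t+\eta a^t$. For every $y\in\Omega$,

$$\|y^{t+1}-y\|^2\le\|y^t-y\|^2-2\eta[\ell_t(y)-\ell_t(y^t)]+\eta^2nM^2.$$

Summing over $t$ and using $\|y\|\le K$, we obtain

$$\frac1T\sum_{t=1}^T[\ell_t(y)-\ell_t(y^t)]\le\frac{K^2}{2\eta T}+\frac{\eta nM^2}{2}\le\varepsilon M.$$

Put $B=\max_{y\in\Omega}\frac1T\sum_t\ell_t(y)$ and $\bar y=\frac1T\sum_ty^t$. Each $\ell_t$ dominates $g$, so $B\ge\max_\Omega g$. By the last display and the concavity of $g$,

$$B\le\frac1T\sum_tg(y^t)+2\varepsilon M\le g(\bar y)+2\varepsilon M.\qquad∎$$

**Theorem 4.1.** *Suppose that the matroid is given by a matrix over the rationals or a fixed finite field, and that the weights are rational. For rational $\varepsilon\in(0,1)$ one can find $\bar y\in Y$ and $B$ with*

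$$Z^{\rm SR}\le B\le g(\bar y)+\varepsilon Z$$

*in deterministic time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Let $M=\max_jz(\{j\})\le Z$. We may assume $M>0$. Each choice of one subspace per level defines an affine function with gradient in $[0,M]^N$, and $g$ is the minimum of these functions.

Put $D=\lceil2n/\varepsilon\rceil$. Given $y\in Y$, round each coordinate up to a multiple of $1/D$, obtaining $\hat y\in[0,1]^N$. Lemma 4.1 provides a member $\ell$ of the family with $\ell(\hat y)=g(\hat y)$. Then

$$\ell(y)\le g(\hat y)\le g(y)+nM/D\le g(y)+\varepsilon M/2.$$

Apply Lemma 4.2 with $\varepsilon/2$ in place of $\varepsilon$.

Projection onto $Y$ subtracts a common number from all coordinates and truncates them to $[0,1]$. It takes polynomial time and multiplies a common denominator by at most $n$. All the steps $\eta a^t$ share one denominator of polynomial length. So the iterates have polynomial length. ∎

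The constant $\mathrm e/(\mathrm e-1)$ cannot be reduced by any polynomial-time method unless P = NP. Maximum coverage is the case of (1.1) with a partition matroid and unit weights, and Feige [10] shows that it is NP-hard to estimate its optimal value within any smaller constant factor.

The second part of Proposition 4.1 gives the relaxation a primal meaning.

**Proposition 4.2.** *For rational $y\in[0,1]^N$,*

$$g_h(y)=\max\ \frac1q\dim\sum_jV_j^h\otimes W_j,$$

*where the maximum is over integers $q\ge1$ and subspaces $W_j\subseteq\mathbb F^q$ with $\dim W_j\le qy_j$.*

**Proof.** Working modulo $U\otimes\mathbb F^q$ shows that the dimension is at most $q\dim U+\sum_jqy_j\rho(V_j^h\mid U)$ for every $U$. So no choice of the $W_j$ exceeds $g_h(y)$.

Conversely, use the notation of Lemma 4.1. By Proposition 4.1 and (4.2), some map $\sum B_{jab}\otimes T_{jab}$ has rank $tDg_h(y)$. For $v$ in the $a$th copy of $V_j$ and $w\in\mathbb F^t$, it sends $v\otimes w$ to $v\otimes(T_{ja1}w,\dots,T_{jaD}w)$. Its image is therefore $\sum_jV_j\otimes W_j$ for subspaces $W_j\subseteq\mathbb F^{tD}$ of dimension at most $tp_j$. Take $q=tD$. ∎

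If the $W_j$ are coordinate subspaces, the quantity in Proposition 4.2 is the average rank of $q$ sets of colors in which color $j$ is used at most $qy_j$ times. The relaxation thus solves $q$ copies of the problem together and allows each color to be spent on linear combinations of the copies.

## 5. Changes of basis

By a *change of basis* we mean replacing each $Q_j$ by another finite set of vectors, with weights among $c^1,\dots,c^s$, so that all the spaces $V_j^h$ are unchanged. This alters neither $z$ nor $g$, but it can alter $L$. In the graph of Proposition 2.2, for instance, we may replace the star at $u_j$ by a path through $w_1,\dots,w_d$ and one edge to $u_j$. The gap then disappears.

**Theorem 5.1.** *For every represented colored matroid with positive weights and every $K$, the minimum of $Z^{\rm LP}$ over all changes of basis equals $Z^{\rm SR}$.*

**Proof.** Proposition 3.1(c) gives $Z^{\rm LP}\ge Z^{\rm SR}$ after every change of basis. We must find one that gives equality.

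By linear programming duality there are multipliers $\mu(h,U)\ge0$, finitely many of them nonzero, such that $\sum_U\mu(h,U)=d_h$ for each $h$ and

$$\ell_\mu(y):=\sum_{h,U}\mu(h,U)\Big[\dim U+\sum_jy_j\rho(V_j^h\mid U)\Big]\le Z^{\rm SR},\qquad y\in Y. \tag{5.1}$$

Among all such $\mu$ choose one that maximizes $\sum\mu(h,U)(\dim U)^2$. A maximizer exists, because the constraints and the objective depend only on the total mass given to each of the finitely many tuples $(h,\dim U,(\rho(V_j^h\mid U))_j)$.

We claim that the subspaces of positive mass form a chain. Suppose that $(h,U)$ and $(h',U')$ have positive mass, that $h\le h'$, and that neither of $U,U'$ contains the other. Since $V_j^h\subseteq V_j^{h'}$, the spaces $V_j^h\cap U$ and $V_j^{h'}\cap U'$ have intersection $V_j^h\cap U\cap U'$, and their sum lies in $V_j^{h'}\cap(U+U')$. Therefore

$$\rho(V_j^h\mid U\cap U')+\rho(V_j^{h'}\mid U+U')\le\rho(V_j^h\mid U)+\rho(V_j^{h'}\mid U').$$

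Move a small mass from $(h,U)$ to $(h,U\cap U')$, and the same mass from $(h',U')$ to $(h',U+U')$. The constant term of $\ell_\mu$ is unchanged and no coefficient increases, so (5.1) still holds. The sum of squared dimensions strictly increases, a contradiction.

Any two chains of subspaces of a finite-dimensional space admit a basis such that each member of either chain is spanned by basis vectors. For each $j$ choose such a basis of $V_j^s$ for the chain $\{V_j^h\}_h$ and the chain of spaces $V_j^s\cap U$ with $U$ of positive mass. Give a basis vector the weight $c^h$, where $h$ is the least level at which it lies in $V_j^h$. This is a change of basis.

Whenever $U$ has positive mass, exactly $\rho(V_j^h\mid U)$ vectors of the new $Q_j^h$ lie outside $U$. By (2.2) the new function $L$ is at most $\ell_\mu$. Now (5.1) gives $Z^{\rm LP}\le Z^{\rm SR}$. ∎

Theorem 5.1 is an existence statement, and its bases depend on the constraint set. The next result shows that they cannot be chosen once for all subproblems.

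**Proposition 5.1.** *For all positive integers $K$ and $d$ there is a colored binary matroid with unit weights that has the following property. After any change of basis, some colors can be deleted so that the remaining problem has $Z=d+K-1$ and $Z^{\rm LP}\ge Kd/2$.*

**Proof.** Let $m=Kd+d-1$, and take one color $j$ for each $d$-dimensional subspace $V_j$ of $\mathbb F_2^m$. After any change of basis, $Q_j$ contains a basis $B_j$ of $V_j$.

Choose $j$ uniformly, and then choose a hyperplane $U$ of $V_j$ uniformly. Each vector of $B_j$ lies outside $U$ with probability greater than $1/2$. Given $U$, the color $j$ is uniform among those with $V_j\supset U$. So for some $U$ the average of $|B_j-U|$ over these colors is at least $d/2$.

These colors correspond to the nonzero vectors of $\mathbb F_2^m/U$, a space of dimension $Kd$. By averaging over the bases of this space, we find a set $N'$ of $Kd$ colors that corresponds to a basis and satisfies $\sum_{j\in N'}|B_j-U|\ge Kd^2/2$. Delete the other colors. Any $K$ colors of $N'$ span a space of dimension $d-1+K$.

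Put $y_j=1/d$ for $j\in N'$. Put $x_i=1/d$ on the elements of the sets $B_j-U$, and $x_i=0$ elsewhere. Each color has total $x$-value at most 1. Hence $x$ is a convex combination of sets containing at most one element of each $B_j-U$. Such sets are independent, even modulo $U$. So $x$ is feasible in (1.2), and its value is at least $Kd/2$. ∎

## 6. A relaxation for log-determinants

Let $A_j$, $j\in N$, be real positive semidefinite $m\times m$ matrices. We now consider (1.1) with

$$z(S)=u(\chi_S),\qquad u(k)=\log\det\Big(I+\sum_jk_jA_j\Big),\quad k\in\mathbb Z_+^N. \tag{6.1}$$

In Bayesian experimental design, $A_j$ is the information supplied by experiment $j$, and $k_j$ is the number of times it is performed.

The customary relaxation $J(y)=\log\det(I+\sum_jy_jA_j)$ has no constant gap. Take $K=1$ and $A_j=\tau\chi_j\chi_j^{\mathsf T}$. Then $Z=\log(1+\tau)$, while $J(1/n,\dots,1/n)=n\log(1+\tau/n)$. The ratio tends to $n$ as $\tau\to\infty$.

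We proceed as in Section 3. In place of the matrices $I+\sum_{j\in S}A_j$ we admit every matrix that dominates $I$. It is convenient to work with its inverse $P$. Write $\preceq$ for the positive semidefinite order. For $0\prec P\preceq I$ put

$$\lambda_j(P)=\log\det(P^{-1}+A_j)-\log\det P^{-1}=\log\det(I+A_j^{1/2}PA_j^{1/2}).$$

The last expression shows that $\lambda_j$ is concave and nondecreasing in $P$, and that $0\le\lambda_j(P)\le z(\{j\})$. For $y\ge0$ define

$$g(y)=\inf_{0\prec P\preceq I}\varphi_y(P),\qquad\varphi_y(P)=-\log\det P+\sum_jy_j\lambda_j(P). \tag{6.2}$$

This $g$ is concave, being an infimum of affine functions of $y$.

**Theorem 6.1.** *For arbitrary positive semidefinite matrices $A_j$:*

(a) $u(k)\le g(k)$ *for all $k\in\mathbb Z_+^N$.*

(b) $F(y)\le g(y)\le\dfrac{\mathrm e}{\mathrm e-1}F(y)$ *for all $y\in[0,1]^N$. Consequently* $Z\le\max_Yg\le\dfrac{\mathrm e}{\mathrm e-1}Z$.

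(c) *If experiments may be repeated, then $K$ steps of the greedy heuristic give a value of at least* $(1-\alpha^K)\max_{\bar Y}g$.

**Proof.** (a) Let $0\prec P\preceq I$. Then $u(k)\le\log\det(P^{-1}+\sum_jk_jA_j)$. Add the matrices to $P^{-1}$ one at a time. Each copy of $A_j$ increases the log-determinant by $\lambda_j(P')$ for some $P'\preceq P$, hence by at most $\lambda_j(P)$. Thus $u(k)\le\varphi_k(P)$.

(b) For $P=(I+\sum_jk_jA_j)^{-1}$ we have $\lambda_j(P)=u(k+\chi_j)-u(k)$. So the increments of $u$ are nonnegative and nonincreasing, and

$$g(y)\le u(k)+\sum_jy_j[u(k+\chi_j)-u(k)],\qquad k\in\mathbb Z_+^N. \tag{6.3}$$

Lemma 2.1 gives the upper bound on $g(y)$. The lower bound follows from (a) and Jensen's inequality. Pipage rounding shows that $\max_YF=Z$, which gives the last assertion.

(c) Let $k^0=0,k^1,\dots,k^K$ be the greedy vectors. By (6.3),

$$\max_{\bar Y}g\le u(k^t)+K[u(k^{t+1})-u(k^t)].$$

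Conclude as in Theorem 3.1(a). ∎

Unlike the subspace relaxation, (6.2) can exceed $z$ at integer points. The concave function $\min\{g,J\}$ agrees with $z$ there and still satisfies (b).

The constant in (b) is again the best that a polynomial-time bound can have unless P = NP. Given an instance of maximum coverage, let $A_j$ be $\tau$ times the diagonal incidence matrix of the $j$th set. If at most $K$ sets cover $b$ points, their value lies between $b\log\tau$ and $b\log(1+K\tau)$. For an integer $\tau\ge(K+1)^{1/\varepsilon}$, the second number is at most $1+\varepsilon$ times the first. So the theorem of Feige [10] applies.

It remains to compute $g$. The function $\varphi_y$ is the sum of a convex and a concave function of $P$, and we minimize it by repeatedly linearizing the concave part. The method converges to the global minimum because $\varphi_y$ is convex along the curves $P^{1/2}\mathrm e^{\sigma H}P^{1/2}$. The idea of analyzing such an iteration through this geodesic convexity comes from Weber and Sra [24]. We give a direct proof for our constrained problem.

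*The matrix iteration*

*Initialization.* Set $P_0=I$.

*Iteration $t$.* Form the positive semidefinite matrix $C_t=\sum_jy_jA_j(I+P_tA_j)^{-1}$. Obtain $P_{t+1}$ from $C_t$ by keeping its eigenvectors and replacing each eigenvalue $\gamma$ by $1/\max\{1,\gamma\}$.

**Lemma 6.1.** *Let $y\ge0$, $R=\sum_jy_jz(\{j\})$ and $0<\delta<1$. If $t\ge2(1+R)^2\delta^{-1}\log(2/\delta)$, then $\varphi_y(P_t)\le g(y)+\delta R$.*

**Proof.** Write $\varphi=\varphi_y$. The matrix $C_t$ is the gradient at $P_t$ of the concave function $\sum_jy_j\lambda_j$. Hence

$$\varphi(P)\le\hat\varphi(P):=-\log\det P+\sum_jy_j\lambda_j(P_t)+\operatorname{tr}C_t(P-P_t),$$

with equality at $P=P_t$. In an eigenbasis of $C_t$, Hadamard's inequality $\det P\le\prod_aP_{aa}$ shows that $\hat\varphi$ is minimized over $0\prec P\preceq I$ by a diagonal matrix. Minimizing in each diagonal entry gives $P_{t+1}$. Therefore

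$$\varphi(P_{t+1})\le\hat\varphi(P)\qquad\text{whenever }0\prec P\preceq I. \tag{6.4}$$

In particular the values $\varphi(P_t)$ are nonincreasing, and so are at most $\varphi(I)=R$. A feasible $P$ with $\varphi(P)\le R$ has $-\log\det P\le R$, and thus $\mathrm e^{-R}I\preceq P\preceq I$. It follows that the infimum in (6.2) is attained at some $P^*$, and that both $P^*$ and $P_t$ satisfy these bounds.

Put $\Delta_t=\varphi(P_t)-g(y)$ and

$$H=\log(P_t^{-1/2}P^*P_t^{-1/2}),\qquad P(\sigma)=P_t^{1/2}\mathrm e^{\sigma H}P_t^{1/2},\quad0\le\sigma\le1.$$

The eigenvalues $\theta_1,\dots,\theta_m$ of $H$ lie in $[-R,R]$. Since $\mathrm e^{\sigma H}\preceq(1-\sigma)I+\sigma\mathrm e^H$, we have $P(\sigma)\preceq(1-\sigma)P_t+\sigma P^*\preceq I$. So $P(\sigma)$ is feasible.

Let $\tilde A_j=P_t^{1/2}A_jP_t^{1/2}$. Expanding by principal minors in an eigenbasis of $H$ gives

$$\lambda_j(P(\sigma))=\log\det(I+\mathrm e^{\sigma H}\tilde A_j)=\log\sum_{T\subseteq\{1,\dots,m\}}\exp\Big(\sigma\sum_{a\in T}\theta_a\Big)\det\tilde A_j[T,T].$$

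The minors are nonnegative, so this is a convex function of $\sigma$. As $-\log\det P(\sigma)$ is affine in $\sigma$, the function $\varphi(P(\sigma))$ is convex. Its derivative at $0$ is $\operatorname{tr}\tilde CH-\operatorname{tr}H$, where

$$\tilde C=P_t^{1/2}C_tP_t^{1/2}=\sum_jy_j\tilde A_j(I+\tilde A_j)^{-1}.$$

Convexity gives

$$\operatorname{tr}\tilde CH-\operatorname{tr}H\le\varphi(P^*)-\varphi(P_t)=-\Delta_t. \tag{6.5}$$

Since $a/(1+a)\le\log(1+a)$ for $a\ge0$, we also have $\operatorname{tr}\tilde C\le\sum_jy_j\lambda_j(P_t)\le R$.

Take $\sigma=\delta/(2(1+R)^2)$, so that $\sigma R\le1$. Then $\mathrm e^{\sigma H}\preceq I+\sigma H+\sigma^2R^2I$. By (6.4) and (6.5),

$$\varphi(P_{t+1})\le\hat\varphi(P(\sigma))=\varphi(P_t)-\sigma\operatorname{tr}H+\operatorname{tr}\tilde C(\mathrm e^{\sigma H}-I)\le\varphi(P_t)-\sigma\Delta_t+\sigma^2R^3.$$

Thus $\Delta_{t+1}\le(1-\sigma)\Delta_t+\sigma^2R^3$. As $\Delta_0\le R$, we obtain $\Delta_t\le R\mathrm e^{-\sigma t}+\sigma R^3$. For $t$ as in the statement, each term is at most $\delta R/2$. ∎

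**Theorem 6.2.** *Let $\Omega$ be $Y$ or $\bar Y$, let $M=\max_j\log\det(I+A_j)$, and let $0<\varepsilon<1$. In exact real arithmetic, one can find $\bar y\in\Omega$ and $B$ with*

$$\max_\Omega g\le B\le g(\bar y)+\varepsilon Z$$

*by a number of matrix iterations that is polynomial in $n$, $M$ and $1/\varepsilon$. Each iteration uses $O(n)$ matrix products and inversions and one eigenvalue decomposition.*

**Proof.** We may assume $M>0$. The affine functions $y\mapsto\varphi_y(P)$ have gradients in $[0,M]^N$, and $M\le Z$. For $y\in\Omega$ we have $R\le KM$. So Lemma 6.1 with $\delta=\varepsilon/(2K)$ gives a $P$ with $\varphi_y(P)\le g(y)+\varepsilon M/2$. Apply Lemma 4.2 with $\varepsilon/2$ in place of $\varepsilon$. ∎

Since $M\le m\log(1+\max_j\|A_j\|)$, the number of iterations is polynomial in $1/\varepsilon$ and the encoding length when the matrices are rational.

Finally, (1.3) is preserved under nonnegative combinations. Adding the relaxations of Sections 3 and 6 therefore gives pointwise gap at most $\mathrm e/(\mathrm e-1)$ for every finite nonnegative combination of functions of the forms (2.1) and (6.1).

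## 7. Future work

We have solved the subspace relaxation only to relative accuracy $\varepsilon$, with a running time polynomial in $1/\varepsilon$. We do not know whether $Z^{\rm SR}$ can be computed exactly in polynomial time. By the ellipsoid method, it would suffice to reduce the dependence on $D$ in Lemma 4.1 to $\log D$. That problem contains separation over the Brascamp–Lieb polytope [12].

For log-determinants, Theorem 6.1(c) compares the greedy heuristic with the relaxation only when experiments may be repeated. We do not know whether the greedy heuristic without repetitions always attains the fraction $1-1/\mathrm e$ of $\max_Y\min\{g,J\}$.
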